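# How Many Intervals Does Multiscale Inference About a Density Need?

Claude

*Autonomous unpublished manuscript*

Multiscale confidence statements about local increases of a density are usually computed on a sparse collection of intervals whose endpoints are order statistics with prescribed ranks. We determine how large such a collection must be to come within a factor $1+\varepsilon$ of the detection constant $\sqrt{24}$ of Dümbgen and Walther, uniformly over their class of increases, when $(\log n)^{-1/2}\le\varepsilon\to0$. If the usual local statistics are compared with arbitrary fixed critical values, the smallest size is of order $n/(\varepsilon^2\log n)$, and the block criterion of Rufibach and Walther attains it. Among all procedures with a guaranteed confidence level, the order is $n/(\varepsilon^{3/2}\log n)$. The guarantee known for the collection of all intervals therefore costs order $n$ and order $n/(\log n)^{1/4}$ intervals, respectively. For the usual statistics we also show that no calibration improves the exponent $1/4$ that Rufibach and Walther obtained for their collection, and that the linear-size collection they suggested as an alternative does not reach this exponent.

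**Key Words:** Approximating set; Block criterion; Local increase; Minimax lower bound.

## 1. INTRODUCTION

A sample of size $n$ has about $n^2/2$ stretches, and multiscale procedures commonly examine only a sparse collection of them. Such collections were constructed by Arias-Castro, Donoho, and Huo (2005), Walther (2010), Rufibach and Walther (2010), and Sharpnack and Arias-Castro (2016). Rivera and Walther (2013) showed that a collection of size $O(n)$ detects a bump in a density optimally, and Li et al. (2020) built a histogram on it. Walther and Perry (2022) and Köhne and Mies (2025) used sparse collections in regression. These articles prove that a particular collection is large enough. We ask how large a collection has to be in the problem studied by Rufibach and Walther (2010), for which we know of no earlier lower bound.

Let $X_1,\dots,X_n$ be iid with density $f$ and distribution $F$. For a pair $(j,k)$ with $r:=k-j-1\ge1$ put $\mathcal I_{jk}:=(X_{(j)},X_{(k)})$ and
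$$V_i:=\frac{X_{(i)}-X_{(j)}}{X_{(k)}-X_{(j)}},\qquad T_{jk}:=\sqrt{\frac3r}\sum_{j<i<k}(2V_i-1).$$

A *collection* $\mathcal C_n$ is a nonrandom set of such pairs. A *procedure* on $\mathcal C_n$ reports a subset $\mathcal D_n$ of $\{\mathcal I_{jk}:(j,k)\in\mathcal C_n\}$. It may use the whole sample in any way. It has *level* $\alpha$ if, for every $f$, the probability of reporting an interval on which $f$ is nonincreasing is at most $\alpha$. We fix $\alpha\in(0,1)$ throughout. A *$T$-procedure* reports the intervals with $T_{jk}>c_{jk}$, for arbitrary nonrandom critical values $c_{jk}$. All calibrations considered by Rufibach and Walther are of this form.

For a bounded open interval $I$, let $\inf_If'$ be the infimum of the difference quotients of $f$ on $I$, and set
$$H(f,I):=\frac{\inf_If'\cdot|I|^2}{\sqrt{F(I)}},\qquad \pi(f,I):=\mathbb P_f(\mathcal D_n\text{ contains an interval }J\subset I).$$
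Write $L:=\log n$ and $\lambda_n:=\log(e/F_n(I_n))$ for a sequence $(f_n,I_n)$. We say that a procedure has *exponent* $\beta\in(0,1/2]$ if $\pi(f_n,I_n)\to1$ whenever
$$H(f_n,I_n)\ge\big(\sqrt{24}+b_n\lambda_n^{-\beta}\big)\sqrt{\lambda_n/n}\quad\text{with } b_n\to\infty. \tag{1.1}$$
It has *tolerance* $\varepsilon=\varepsilon_n$ if $\pi(f_n,I_n)\to1$ whenever
$$\sqrt n\,H(f_n,I_n)-(1+\varepsilon)\sqrt{24\lambda_n}\to\infty. \tag{1.2}$$

Dümbgen and Walther (2008, Theorem 4.1) obtained exponent $1/2$ with all intervals. They also showed that $\sqrt{24}$ cannot be lowered when $L^2/n\le F_n(I_n)\to0$. Rufibach and Walther (2010, Theorems 2 and 3) obtained exponent $1/4$ with $O(n\log n)$ intervals. Their Remark 3 raises the possibility that the $O(n)$ collection of Walther (2010) does equally well.

Section 2 gives lower bounds for the size of a collection, and Section 3 gives constructions that match them. Section 4 derives the cost of each exponent and examines the two existing collections. Sections 5 and 6 contain conclusions and remarks. All proofs are in the Appendix.

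## 2. LOWER BOUNDS

The increases that are hardest for a sparse collection are not linear. Rescaled to $(0,1)$, they have the form
$$g(u)=\theta u+a\,1\{u>h\},\qquad a=\frac{1-\theta/2}{1-h}. \tag{2.1}$$
We call $(0,h)$ the *foot* and $(h,1)$ the *body*. The whole interval will hold order $L/\varepsilon$ observations, with $h\asymp\varepsilon$ and $\theta\asymp\sqrt\varepsilon$.

The idea is as follows. The foot accounts for a fraction of order $\varepsilon$ of the length, and without it the increase is undetectable. But it holds only order $\varepsilon^{3/2}L$ observations, and one of these must be available as a left endpoint. Moreover, including the foot raises the mean of $T_{jk}$ only by a factor $1+O(\sqrt\varepsilon)$. A $T$-procedure must therefore also place the right endpoint with relative accuracy $\sqrt\varepsilon$.

**Theorem 1.** *Let $\varepsilon\to0$ and $\varepsilon\sqrt L\to\infty$. Consider level $\alpha$ procedures on collections $\mathcal C_n$, and assume one of the following:*

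*(a) The pairs in $\mathcal C_n$ have $o\big(n/(\varepsilon^{3/2}L)\big)$ distinct left indices $j$.*

*(b) The procedures are $T$-procedures and $\#\mathcal C_n=o\big(n/(\varepsilon^2L)\big)$.*

*(c) The procedures are $T$-procedures, and the pairs in $\mathcal C_n$ with $k-j\ge L/(20\varepsilon)$ have $o\big(n/(\varepsilon^{3/2}L)\big)$ distinct left indices.*

*Then there are $(f_n,I_n)$ with $nF_n(I_n)\asymp L/\varepsilon$ such that*
$$\sqrt n\,H(f_n,I_n)=(1+\varepsilon)\sqrt{24L}\qquad\text{and}\qquad\pi(f_n,I_n)\le\alpha+o(1).$$
*The same holds along any subsequence of sample sizes.*

The procedure of Dümbgen and Walther detects these increases with probability tending to one. The failure is thus caused by the collection alone.

## 3. COLLECTIONS OF THE SMALLEST ORDER

Theorem 1 suggests using a finer grid for the left endpoint than for the right. Let $L^{-1/2}\le\varepsilon\le1$, and let $\eta>0$ be a small absolute constant. For $l=1,\dots,l_{\max}:=\lfloor\log_2(n/L)\rfloor$ put
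$$\mu_l:=n2^{-l},\qquad \sigma_l:=\varepsilon+l^{-1/2}+L/\mu_l\le3.$$
The last term of $\sigma_l$ coarsens the grids on short intervals. There the null tails of $T_{jk}$ are lighter than Gaussian tails, by enough to pay for the approximation.

Let $\mathcal G_l(d,d')$ consist of the pairs for which $j$ is a multiple of $\lceil d\rceil$, $k$ is a multiple of $\lceil d'\rceil$, and $\mu_l/2\le r\le3\mu_l$. Table 1 lists the three families that we use.

**Table 1.** Meshes of the families $\mathcal G_l(d,d')$.

| Family | Left mesh $d$ | Right mesh $d'$ |
|---|---|---|
| $\mathcal A_l$ | $\eta^3\sigma_l\mu_l$ | $\eta^3\sigma_l\mu_l$ |
| $\mathcal B_l$ | $\eta^3\sigma_l^2\sqrt{l\mu_l}$ | $\eta^2\mu_l\min\{1,\sigma_l\sqrt{\mu_l/L}\}$ |
| $\mathcal B_l^*$ (for $\mu_l\ge48L$) | $\eta^3\sigma_l^2\sqrt{l\mu_l}$ | $\eta^2\mu_l$ |

*Procedure 1* is the block criterion of Rufibach and Walther with blocks $\mathcal A_1,\dots,\mathcal A_{l_{\max}}$ and one further block $\mathcal B:=\bigcup_l\mathcal B_l$, numbered $l_{\max}+1$. Fix $A\ge0$. The critical value $q_l$ of block $l$ is the upper $\tilde\alpha/(A+l)^2$ quantile of $\max|T_{jk}|$ over that block for a uniform sample. The constant $\tilde\alpha$ is as large as possible subject to an overall exceedance probability of at most $\alpha$. A pair that lies in several blocks receives the smallest of their critical values.

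*Procedure 2* applies the block criterion at level $\alpha/2$ to the $\mathcal A_l$ alone. On $\mathcal B_l^*$ it uses a statistic that rewards a nearly empty initial segment:
$$T_{jk}^*:=T_{jk}+\frac{rv_l/3-Z_{jk}}{\sqrt{2L}},\qquad v_l:=\frac{\eta\sigma_l}2,\qquad Z_{jk}:=\#\{j<i<k:V_i\le v_l\}.$$
A pair in $\mathcal B_l^*$ is reported if
$$\sqrt{2L}\,T_{jk}^*>L+\log(2N^*/\alpha),\qquad N^*:=\sum_l\#\mathcal B_l^*. \tag{3.1}$$

**Theorem 2.** *Let $L^{-1/2}\le\varepsilon\le1$, and fix a sufficiently small $\eta$. Both procedures have level $\alpha$ and tolerance $\varepsilon$. For large $n$, Procedure 1 uses at most $Cn/(\varepsilon^2L)$ pairs and Procedure 2 uses at most $Cn/(\varepsilon^{3/2}L)$ pairs, where $C$ depends only on $\eta$.*

## 4. THE COST OF AN EXPONENT

The two theorems match.

**Corollary 1.** *(a) Let $L^{-1/2}\le\varepsilon\to0$. Every level $\alpha$ procedure with tolerance $\varepsilon$ satisfies $\liminf\#\mathcal C_n\,\varepsilon^{3/2}L/n>0$. For $T$-procedures, $\varepsilon^{3/2}$ can be replaced by $\varepsilon^2$.*

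*(b) Let $\beta\in(0,1/2]$. A level $\alpha$ procedure with exponent $\beta$ and $\#\mathcal C_n\le N_n$ for all large $n$ exists if and only if $\liminf N_nL^{1-3\beta/2}/n>0$. Such a $T$-procedure exists if and only if $\liminf N_nL^{1-2\beta}/n>0$.*

**Table 2.** Order of the number of intervals for the two published guarantees.

| Exponent | Published collection | Smallest for $T$-procedures | Smallest for all procedures |
|---|---|---|---|
| $1/2$ (Dümbgen and Walther) | $n^2$ | $n$ | $n/(\log n)^{1/4}$ |
| $1/4$ (Rufibach and Walther) | $n\log n$ | $n/(\log n)^{1/2}$ | $n/(\log n)^{5/8}$ |

Size is not the only issue. At level $l$, the two existing collections place both endpoints on one grid of mesh $d_l$ and take $k-j$ between about $m_l$ and $2m_l$, where $m_l$ halves from one level to the next. The collection of Rufibach and Walther, with any fixed tuning constants, has $d_l\asymp\sqrt{m_l}$. The collection in their Remark 3 has $d_l\asymp m_l/\sqrt l$.

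**Corollary 2.** *No level $\alpha$ $T$-procedure on the collection of Rufibach and Walther has an exponent above $1/4$. None on the collection in their Remark 3 has an exponent above $1/5$.*

Hence the exponent in their Theorems 2 and 3 is exact for their collection, whatever the critical values. The question in their Remark 3 has a negative answer.

## 5. CONCLUSIONS

The approximation of Rufibach and Walther can be improved in two respects at once. With different grids for the two endpoints, the block criterion needs only order $n$ intervals and has the same guarantee as the test on all intervals. No calibration of the statistics $T_{jk}$ achieves this with $o(n)$ intervals. Changing the statistic saves a further factor of order $(\log n)^{1/4}$, and no level $\alpha$ procedure on a prescribed collection saves more.

## 6. REMARKS

*Remark 1:* The lower bounds concern ranks that are fixed in advance. They do not restrict searches that choose the ranks from the data, and they are not bounds on running time. We have not optimized $\eta$ and make no claim about power at moderate sample sizes.

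*Remark 2:* The jump in (2.1) is not essential. Replacing jumps by steep ramps gives a continuous density within $L^1$ distance $n^{-2}$ of $f_n$, with the same $F_n(I_n)$ and $H(f_n,I_n)$. This changes the power by at most $1/n$.

*Remark 3:* The low foot is essential. Suppose that $f\ge cF(I)/|I|$ on $I$ for a fixed $c>0$, and take $\eta^2\le c/2$. Then only Case 1 of Section A.2 occurs, so the $O(n/(\varepsilon L))$ pairs in the $\mathcal A_l$ suffice for these increases.

## APPENDIX: PROOFS

Given the endpoints of $J=\mathcal I_{jk}$, the $V_i$ are an ordered iid sample of size $r$. Their density $g_J$ is that of $F$ conditioned on $J$ and rescaled to $(0,1)$. We write $G_J$ for its distribution function.

For $0\le\vartheta\le2$ let $\gamma_\vartheta(v):=1+\vartheta(v-1/2)$. Under this density, $2V-1$ has mean $\vartheta/6$ and second moment $1/3$. Expanding $(1+x)\log(1+x)$ gives
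$$\kappa(\vartheta):=\int_0^1\gamma_\vartheta\log\gamma_\vartheta=\frac{\vartheta^2}{24}\Big(1+\frac{\vartheta^2}{40}+O(\vartheta^4)\Big). \tag{A.1}$$
Asymptotic estimates below are meant for large $n$.

### A.1 Proof of Theorem 1

Draw $m$ uniformly from $[L/(10\varepsilon),L/(5\varepsilon)]$, so that $m=o(L^{3/2})$. In (2.1) take
$$\theta:=(1+\varepsilon)\sqrt{24L/m},\qquad h:=L/(2m).$$
Then $a=1-O(\sqrt\varepsilon)$ and $a\le1$. The foot has mass $p:=\theta h^2/2=O(\varepsilon^{5/2})$. Let $g_0$ equal $g$ on the foot and the average of $g$ on the body.

Put $M:=\lfloor n/m\rfloor-1$ and draw $\xi$ uniformly from $[0,1]$. Define cells
$$I^{(i)}:=\big((i-1+\xi)m/n,\ (i+\xi)m/n\big),\qquad i=1,\dots,M.$$
Let $f^{(0)}$ be a horizontally rescaled copy of $g_0$ on each cell and equal to 1 on the rest of $[0,1]$. Let $f^{(i)}$ be the same, with $g$ in place of $g_0$ on cell $i$. Write $\mathbb P_i$ for the law of the sample under $f^{(i)}$. Each cell has mass $m/n$, and $\sqrt nH(f^{(i)},I^{(i)})=\theta\sqrt m$, as required.

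Finally, draw $i$ uniformly from $\{1,\dots,M\}$ and sample from $f^{(i)}$. It suffices to show that the power, averaged over $(m,\xi,i)$, is at most $\alpha+o(1)$. Almost surely, an interval $\mathcal I_{jk}\subset I^{(i)}$ either lies in the body or starts in the foot.

**Step 1: Intervals in the body.** We use a truncated likelihood ratio, a standard device in this setting (Dümbgen and Spokoiny 2001). Fix $(m,\xi)$, and let $E$ be the event that some reported interval lies in the body of some cell. Then $\mathbb P_0(E)\le\alpha$.

Let $\Lambda_i:=d\mathbb P_i/d\mathbb P_0$. Under $\mathbb P_i$, the variance of $\log\Lambda_i$ is $O(m\theta^2)=O(L)$. By (A.1) its mean is
$$m(1-p)\,\kappa\Big(\frac{\theta(1-h)^2}{1-p}\Big)=L\Big(1+2\varepsilon-4h+\frac{\theta^2}{40}+o(\varepsilon)\Big)=L\Big(1+2\varepsilon-\frac{7L}{5m}+o(\varepsilon)\Big).$$
This is at most $L-2\varepsilon L$. With $\tau:=e^{L-\varepsilon L}$, Chebyshev's inequality gives $\mathbb P_i(\Lambda_i>\tau)=O(1/(\varepsilon^2L))$.

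Under $\mathbb P_0$, given which observations fall in which cell, the $\Lambda_i$ are independent with mean one. Split each $\Lambda_i$ according to whether it exceeds $\tau$, and center both parts conditionally. Bounding the average of the truncated parts in $L^2$ and that of the other parts in $L^1$ gives
$$\mathbb E_0\Big|\frac1M\sum_i\Lambda_i-1\Big|\le\sqrt{\tau/M}+2\max_i\mathbb P_i(\Lambda_i>\tau)\to0,$$
because $\tau/M=O(L^{3/2}e^{-\sqrt L})$. Hence $M^{-1}\sum_i\mathbb P_i(E)\le\alpha+o(1)$, uniformly in $(m,\xi)$.

**Step 2: Few pairs start in the foot.** Generate the data by applying the quantile function to a uniform sample $U_1,\dots,U_n$ that is independent of $(m,\xi,i)$. Let $s$ be the left end of $I^{(i)}$. Given $m$, it has density at most 2. The point $X_{(j)}$ is in the foot of $I^{(i)}$ exactly when $s<U_{(j)}<s+pm/n$. Conditioning on the uniform sample and on $m$, we get, uniformly in $j$,
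$$\mathbb P(X_{(j)}\text{ is in the foot})=O(\varepsilon^{3/2}L/n). \tag{A.2}$$
Together with Step 1, this proves (a).

Now choose $\rho\to0$ with $\rho/\sqrt\varepsilon\to\infty$. For a pair $(j,k)$ put $\phi:=n(U_{(k)}-U_{(j)})$, which is $n$ times the mass of $\mathcal I_{jk}$. Call the pair *long* if $(1-\rho)m<\phi\le m$. Given the uniform sample, this confines $m$ to a set of probability $O(\rho)$. Therefore
$$\mathbb P\big((j,k)\text{ is long and starts in the foot}\big)=O(\rho\,\varepsilon^{3/2}L/n). \tag{A.3}$$

With probability tending to one, all pairs with $\mathcal I_{jk}\subset I^{(i)}$ satisfy
$$|r-\phi|\le L^{4/5},\qquad\phi\ge L^{-2}. \tag{A.4}$$
Indeed, the number of observations in the cell is $m+O_p(\sqrt m)$. Given this number, the Dvoretzky–Kiefer–Wolfowitz inequality yields $\max|r-\phi|=O_p(\sqrt m)=o_p(L^{3/4})$. The expected number of pairs in the cell with $\phi<L^{-2}$ is $O(mL^{-2})=o(1)$.

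In case (b), let $\rho/\sqrt\varepsilon$ grow slowly enough and sum (A.3) over $\mathcal C_n$. In case (c), a long pair that satisfies (A.4) has $k-j\ge L/(20\varepsilon)$, so we can sum (A.2) over the left indices of such pairs. In both cases, with probability tending to one, no long pair of $\mathcal C_n$ inside the cell starts in the foot. It remains to treat pairs that start in the foot and have $\phi\le(1-\rho)m$.

**Step 3: Few critical values are small.** Let $p_{jk}$ be the probability that $T_{jk}>c_{jk}$ for a uniform sample, for which every report is an error. Fix $\nu=k-j$ and the residue of $j$ modulo $\nu$. The corresponding statistics are independent. Thus $\prod(1-p_{jk})\ge1-\alpha$, and $\sum p_{jk}\le-\log(1-\alpha)$, over the pairs of $\mathcal C_n$ in this class.

There are at most $L^3$ classes with $\nu\le L^{3/2}$. So only $O(n/L)$ pairs have both $k-j\le L^{3/2}$ and $p_{jk}>L^4/n$. By (A.2), the probability that one of them starts in the foot is $O(\varepsilon^{3/2})$.

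Call a pair in $\mathcal C_n$ *eligible* if it lies in the cell, starts in the foot, satisfies (A.4), and has $\phi\le(1-\rho)m$ and $p_{jk}\le L^4/n$. Eligibility depends only on $(m,\xi,i)$ and the two endpoints. The expected number of eligible pairs is at most $\mathbb Em^2\le L^3$. It therefore suffices to show that, given these variables, an eligible pair is reported with probability $o(L^{-3})$, uniformly.

**Step 4: Eligible pairs.** In the coordinates of (2.1) write $J=\mathcal I_{jk}=(y,z)$, and let $w:=\phi/m$ be its mass under $g$. Since $y<h$ and $g\ge a$ on the body,
$$z\le h+w/a. \tag{A.5}$$

Suppose first that $\phi\le L/\sqrt\varepsilon$. Then $z=O(\sqrt\varepsilon)$, and
$$\sup g_J\le\frac{z(a+\theta z)}w\le\Big(1+\frac L{2\phi}\Big)(1+O(\varepsilon)).$$
By (A.4),
$$r\log\sup g_J\le L/2+L^{4/5}\log(1+L^3)+O(L\sqrt\varepsilon)=L/2+o(L).$$
The pair is thus reported with probability at most $(\sup g_J)^rp_{jk}\le n^{-1/2+o(1)}$.

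Suppose next that $\phi>L/\sqrt\varepsilon$. Then $z>h$ and $r=\phi(1+O(\sqrt\varepsilon))$. From (A.5) and $g\le1+\theta$ we get $z-y=w(1+O(\sqrt\varepsilon))$. Direct integration, followed by $a(z-h)\le w$, gives
$$\mathbb E(2V-1)=\frac{\theta(z-y)^2}{6w}+\frac{a(z-h)}w\cdot\frac{h-y}{z-y}\le\Big(\frac{\theta w}6+\frac hw\Big)(1+O(\sqrt\varepsilon)).$$
Since $h/\theta=O(\sqrt\varepsilon)$, the conditional mean of $T_{jk}$ is at most
$$\sqrt{2L}\,\big(w^{3/2}+O(\sqrt{\varepsilon/w})\big).$$
Here $5\sqrt\varepsilon\le w\le1-\rho$. Treating $w\le1/2$ and $w>1/2$ separately, we obtain
$$\mathbb ET_{jk}\le\sqrt{2L}\,\big(1-\rho+O(\sqrt\varepsilon)\big). \tag{A.6}$$

We claim that $c_{jk}>x:=\sqrt{2L}(1-\rho/4)$. Take $r$ observations from $\gamma_\vartheta$, where $\vartheta\sqrt{r/12}=x+2$, so that $\vartheta\to0$. The statistic has mean $x+2$ and variance at most 1. It therefore exceeds $x$ with probability at least $3/4$. The log likelihood ratio against uniformity has variance $O(L)$ and, by (A.1), mean $x^2/2+O(L\sqrt\varepsilon)$. Hence it is at most $L-\rho L/4$ with probability at least $3/4$. Changing measure, we see that under uniformity the statistic exceeds $x$ with probability at least
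$$\tfrac12e^{-L+\rho L/4}>L^4/n\ge p_{jk}.$$
This proves the claim.

By (A.6), $c_{jk}-\mathbb ET_{jk}\ge\rho\sqrt L$. Hoeffding's inequality bounds the probability of a report by $e^{-\rho^2L/6}\le e^{-\sqrt L}=o(L^{-3})$. ∎

### A.2 Proof of Theorem 2

**Size.** For $d'\le\mu_l$ we have $\#\mathcal G_l(d,d')\le4n\mu_l/(dd')$. Put $t:=\varepsilon\mu_l/L$, so that $\sigma_l\ge\varepsilon\max(1,1/t)$. Up to constants that depend on $\eta$,
$$\#\mathcal A_l\lesssim\frac n{\sigma_l^2\mu_l}\le\frac n{\varepsilon L}\min(t,t^{-1}).$$
If $\mu_l\le\sqrt n$, then $l\ge L/2$, and
$$\#\mathcal B_l^*\lesssim\frac n{\sigma_l^2\sqrt{L\mu_l}}\le\frac n{\varepsilon^{3/2}L}\min(t^{3/2},t^{-1/2}).$$
The bound for $\#\mathcal B_l$ has the additional term
$$\frac n{\sigma_l^3\mu_l}\le\frac n{\varepsilon^2L}\min(t^2,t^{-1}).$$
As $l$ varies, $t$ runs through a geometric sequence with ratio 2, so each of the three minima has a bounded sum. The families $\mathcal B_l$ and $\mathcal B_l^*$ with $\mu_l>\sqrt n$ contribute $O(n^{3/4}L^2)$ pairs in all. This proves the size bounds. In particular, both collections have size $O(n)$.

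**Level.** If $f$ is nonincreasing on $\mathcal I_{jk}$, then $T_{jk}$ is at most the same statistic computed from the uniform sample $F(X_1),\dots,F(X_n)$ (Dümbgen and Walther 2008, Proposition 2.1). So the block criterion has its stated level.

For a pair in $\mathcal B_l^*$ let $s:=\sqrt{6L/r}\le1/2$ and $\psi(v):=s(2v-1)-1\{v\le v_l\}$. Then $\sqrt{2L}\,T_{jk}^*=\sum_i\psi(V_i)+rv_l/3$. For a uniform variable $U$,
$$\mathbb Ee^{\psi(U)}\le e^{s^2/6}-(1-e^{-1})e^{-1/2}v_l\le e^{s^2/6-v_l/3}.$$
Since $\psi$ is nondecreasing, this bound also holds under every nonincreasing density on $(0,1)$. Given endpoints between which $f$ is nonincreasing, $\exp(\sqrt{2L}\,T_{jk}^*)$ thus has mean at most $e^L$. By Markov's inequality and the union bound, (3.1) produces an error with probability at most $\alpha/2$.

**Notation for the power.** Let $(f,I)$ satisfy (1.2), and drop the index $n$. Put $m:=nF(I)$ and $\theta:=\sqrt{n/m}\,H(f,I)$. Rescale $I$ to $(0,1)$, and let $g$ and $G$ now denote the conditional density and distribution function there. The difference quotients of $g$ are at least $\theta$, so
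$$\theta u^2/2\le G(u)\le u. \tag{A.7}$$
Put $\theta_0:=(1+\varepsilon)\sqrt{24\lambda/m}$. Then $b:=(\theta-\theta_0)\sqrt m\to\infty$.

By (A.7), $\theta\le2$. Hence $m\ge6\lambda=6\log(en/m)$, which forces $m\ge5L$ and $\lambda\le L$. Choose $l\le l_{\max}$ with $\mu_l<m\le2\mu_l$, and write $\mu,\sigma$ for $\mu_l,\sigma_l$. Then $l/2\le\lambda\le2l$. From now on, $c$ and $C$ denote positive absolute constants that do not depend on $\eta$, while $O(\cdot)$ may depend on $\eta$, $\alpha$ and $A$. We have
$$\sigma^2\sqrt{l\mu}\ge\sigma\sqrt\mu\ge c\big(\sqrt{m/L}+L/\sqrt m\big)\ge c\,m^{1/6}\to\infty. \tag{A.8}$$

**Critical values.** For $0\le s\le3$, the product formula for $\sinh$ and the inequality $\log(1+x)\le x-x^2/4$ on $[0,1]$ give
$$\log\mathbb Ee^{s(2U-1)}=\sum_{i\ge1}\log\Big(1+\frac{s^2}{\pi^2i^2}\Big)\le\frac{s^2}6-\frac{s^4}{4\pi^4}.$$
Take $s=x\sqrt{3/r}$ and recall that $|T_{jk}|\le\sqrt{3r}$. For a uniform sample and all $x\ge0$, this yields
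$$\mathbb P(|T_{jk}|>x)\le2\exp\Big(-\frac{x^2}2-\frac{x^4}{50r}\Big). \tag{A.9}$$

As in Walther (2010) and Rivera and Walther (2013), the blocks are sparse enough for a union bound. In both procedures $\tilde\alpha\ge\alpha/4$, because $\sum_l(A+l)^{-2}<2$. Also $\#\mathcal A_l\le4\eta^{-6}l2^l\le4\eta^{-6}le^\lambda$, and $r\le3m$ on $\mathcal A_l$.

The number $x_0:=\sqrt{2\lambda}\,(1-\lambda/(200m))$ satisfies $x_0\ge\sqrt\lambda$ and $x_0^2/2+x_0^4/(150m)\ge\lambda$. By (A.9), the maximum over $\mathcal A_l$ exceeds $x_0+K$ with probability at most $8\eta^{-6}le^{-K\sqrt\lambda}$. This is below $\alpha/(4(A+l)^2)$ for a sufficiently large constant $K$. Thus
$$q_l\le\sqrt{2\lambda}\Big(1-\frac\lambda{200m}\Big)+O(1). \tag{A.10}$$

Since $\#\mathcal B$ and $N^*$ are $O(n)$, the critical value of block $\mathcal B$ and the threshold for $T_{jk}^*$ in (3.1) are at most
$$\sqrt{2L}+o(1)\le\sqrt{2\lambda}+\sqrt{2\log m}+o(1). \tag{A.11}$$

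**Choice of an interval.** Let $(d,d')$ be the meshes in any row of Table 1. Then $d\le4\eta^3\sigma\mu$, and both meshes are at most $\mu/10$. By (A.8), $d\to\infty$ and $d'/\sqrt m\to\infty$. Among the ranks of the observations in $I$, let $j$ be the smallest multiple of $\lceil d\rceil$ and $k$ the largest multiple of $\lceil d'\rceil$. Write $J=\mathcal I_{jk}=(y,z)$.

The pair $(j,k)$ is determined by the numbers of observations to the left of $I$ and in $I$. The second number is $m+O_p(\sqrt m)$. Given both numbers, the observations in $I$ are iid with density $g$. The point $y$ is among the $\lceil d\rceil$ smallest of them, and $z$ is among the $\lceil d'\rceil$ largest. With probability tending to one, therefore, $(j,k)\in\mathcal G_l(d,d')$ and
$$G(y)\le2d/m,\qquad z\ge G(z)\ge1-2d'/m,\qquad r\ge m-2d-2d'. \tag{A.12}$$

We next sharpen the comparison with a linear density in Dümbgen and Walther (2008, Proposition 4.1). Let $0\le\vartheta\le\theta(z-y)^2$. Then $g_J-\gamma_\vartheta$ is nondecreasing, so $\Delta(v):=\int_0^v(\gamma_\vartheta-g_J)$ is concave and vanishes at 0 and 1. It follows that $\Delta\ge0$ and, for every $v\in[0,1]$,
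$$\mathbb E(2V-1)=\vartheta/6+2\int_0^1\Delta\ge\vartheta/6+\Delta(v).$$
Given the two counts and the endpoints, $T_{jk}$ has variance at most 3. Hence
$$T_{jk}\ge\sqrt{3r}\,\big(\vartheta/6+\Delta(v)\big)-O_p(1). \tag{A.13}$$

By passing to subsequences, we may assume that one of the following cases holds for all $n$.

**Case 1: $G(\eta\sigma)\ge2\eta^3\sigma$.** Use $\mathcal A_l$. By (A.12), $y\le\eta\sigma$. Taking $\vartheta=\theta(z-y)^2$ in (A.13) gives
$$T_{jk}\ge\theta\sqrt{m/12}\,(1-C\eta\sigma)-O_p(1)\ge\sqrt{2\lambda}\,(1+\varepsilon-2C\eta\sigma)+b/5-O_p(1).$$
Since $\lambda\le2l$ and $L-\lambda\le\log m$, we have $\sigma\sqrt\lambda\le(\varepsilon+2\lambda/m)\sqrt\lambda+C$. For small $\eta$, comparison with (A.10) gives $T_{jk}-q_l\ge b/5-O_p(1)$. So both procedures report $J$ with probability tending to one.

**Case 2: $G(\eta\sigma)<2\eta^3\sigma$.** By (A.7), $\theta_0\le\theta<4\eta/\sigma$. Also $\sigma\ge\lambda/m\ge\theta_0^2/96$. Hence $\theta_0^3<384\eta$, and $\theta_0\le1/3$ for small $\eta$. This gives $m\ge216\lambda$, so $\mu\ge48L$ and $\mathcal B_l^*$ is defined.

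Use $\mathcal B_l$ for Procedure 1 and $\mathcal B_l^*$ for Procedure 2. By (A.7) and (A.12),
$$y\le\sqrt{\frac{4d}{m\theta_0}}\le C\eta^{3/2}\sigma\le\eta\sigma/2.$$
Thus $y+v_l(z-y)\le\eta\sigma$. Since $G(z)-G(y)\ge1/2$, it follows that $G_J(v_l)\le4\eta^3\sigma$. With $\vartheta=\theta_0(z-y)^2\le1$ we get
$$\Delta(v_l)\ge v_l/2-4\eta^3\sigma\ge\eta\sigma/5.$$
Now (A.12), (A.13) and $\lambda\le m$ give, for small $\eta$,
$$\begin{aligned}T_{jk}&\ge\sqrt{2\lambda}-C\sqrt\lambda\,\big(d'/\mu+\eta^{3/2}\sigma\big)+\eta\sigma\sqrt m/5-O_p(1)\\&\ge\sqrt{2\lambda}-C\sqrt\lambda\,d'/\mu+\eta\sigma\sqrt m/6-O_p(1).\end{aligned} \tag{A.14}$$

For $\mathcal B_l$ we have $\sqrt\lambda\,d'/\mu\le\eta^2\sigma\sqrt m$, so the third term of (A.14) absorbs the second.

For $\mathcal B_l^*$ the second term is at most $C\eta^2\sqrt L$ in absolute value. The count $Z_{jk}$ is conditionally binomial with mean at most $4\eta^3\sigma r$, and $\sigma r\to\infty$. So $Z_{jk}\le5\eta^3\sigma r$ with probability tending to one. Since $\sigma m\ge L$, we then have
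$$T_{jk}^*-T_{jk}\ge\frac{\eta\sigma m}{10\sqrt{2L}}\ge\frac{\eta\sqrt L}{15}\ge C\eta^2\sqrt L.$$

In both procedures, the relevant statistic is therefore at least $\sqrt{2\lambda}+\eta\sigma\sqrt m/10-O_p(1)$. By (A.8), it exceeds (A.11) with probability tending to one. ∎

### A.3 Proofs of the Corollaries

*Corollary 1(a).* Suppose the limit inferior is zero. Pass to a subsequence along which the limit is zero, and let $K_n\to\infty$ so slowly that Theorem 1(a), or 1(b) for $T$-procedures, applies with $K_n\varepsilon$ in place of $\varepsilon$. For the resulting increases, the left side of (1.2) is at least $(K_n-1)\varepsilon\sqrt{24L}\to\infty$. Their power is at most $\alpha+o(1)$, a contradiction.

*Corollary 1(b).* The increases in Theorem 1 have $\lambda_n\le L$ and $\lambda_n/L\to1$. They therefore satisfy (1.1) whenever $\varepsilon L^\beta\to\infty$. Necessity follows as in (a), with $\varepsilon=K_nL^{-\beta}$.

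Conversely, take $\varepsilon=KL^{-\beta}$ with a constant $K\ge1$. Condition (1.1) forces $1\le\lambda_n\le L$, as in Section A.2. The left side of (1.2) is then at least $(b_n-\sqrt{24}K)\lambda_n^{1/2-\beta}\to\infty$. So the procedures of Theorem 2 have exponent $\beta$, and for sufficiently large $K$ they meet the respective budgets. ∎

*Corollary 2.* Pairs with $k-j\ge L/(20\varepsilon)$ occur only at levels with $m_l\ge cL/\varepsilon$. The number of their left indices is at most $\sum(1+n/d_l)$ over these levels. This is $O(n\sqrt{\varepsilon/L})$ for the first collection. It is $O(n\varepsilon/\sqrt L)$ for the second, since $l=O(L)$.

Theorem 1(c) thus applies with $\varepsilon=L^{-\delta}$, for $1/4<\delta<1/2$ in the first case and $1/5<\delta<1/2$ in the second. If $\beta$ exceeds $1/4$ or $1/5$, respectively, we can take $\delta<\beta$. The increases in Theorem 1 then satisfy (1.1), but their power is at most $\alpha+o(1)$. ∎

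## REFERENCES

Arias-Castro, E., Donoho, D. L., and Huo, X. (2005), "Near-Optimal Detection of Geometric Objects by Fast Multiscale Methods," *IEEE Transactions on Information Theory*, 51, 2402–2425.

Dümbgen, L., and Spokoiny, V. G. (2001), "Multiscale Testing of Qualitative Hypotheses," *The Annals of Statistics*, 29, 124–152.

Dümbgen, L., and Walther, G. (2008), "Multiscale Inference About a Density," *The Annals of Statistics*, 36, 1758–1785.

Köhne, J., and Mies, F. (2025), "At the Edge of Donsker's Theorem: Asymptotics of Multiscale Scan Statistics," arXiv:2506.05112.

Li, H., Munk, A., Sieling, H., and Walther, G. (2020), "The Essential Histogram," *Biometrika*, 107, 347–364.

Rivera, C., and Walther, G. (2013), "Optimal Detection of a Jump in the Intensity of a Poisson Process or in a Density With Likelihood Ratio Statistics," *Scandinavian Journal of Statistics*, 40, 752–769.

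Rufibach, K., and Walther, G. (2010), "The Block Criterion for Multiscale Inference About a Density, With Applications to Other Multiscale Problems," *Journal of Computational and Graphical Statistics*, 19, 175–190.

Sharpnack, J., and Arias-Castro, E. (2016), "Exact Asymptotics for the Scan Statistic and Fast Alternatives," *Electronic Journal of Statistics*, 10, 2641–2684.

Walther, G. (2010), "Optimal and Fast Detection of Spatial Clusters With Scan Statistics," *The Annals of Statistics*, 38, 1010–1033.

Walther, G., and Perry, A. (2022), "Calibrating the Scan Statistic: Finite Sample Performance Versus Asymptotics," *Journal of the Royal Statistical Society*, Ser. B, 84, 1608–1639.
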